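# On the Cost of Redundancy Elimination Tolerance: Doubly Exponential Pruned Trees under Every Stack-Queue Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferrucci, Pacini and Sessa (2001) proved that stack-queue scheduling rules tolerate the elimination of redundant atoms from resolvents. In particular, if the loop check $EVR_L$ cuts the SLD tree of a function free program down to a finite tree, it also does so when resolvents are reduced. We ask how much larger the second tree can be. For every stack-queue rule we construct propositional programs and goals whose pruned SLD tree has at most $s$ nodes, but whose pruned tree has $2^{2^{\Omega(s)}}$ nodes when all repeated atoms are removed at each step. The growth persists if the reduced tree is pruned by any equality or subsumption check of Bol, Apt and Klop. For propositional programs with bodies of at most two atoms, and goals of at most $s$ atoms, we prove a matching upper bound. The worst case is thus $2^{2^{\Theta(s)}}$, with constants independent of the rule. Finally, we show that a different sound check avoids all growth for propositional programs. For function free programs under the stack rule, no weakly sound simple check avoids a growth which is factorial in the arity.

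**Keywords:** redundancy elimination, loop check, stack-queue scheduling rules, lower bounds.

## 1 Introduction

A top-down interpreter for logic programs may repeat work in two ways. It may return to a goal which it has already met, and it may keep several copies of one task inside a goal. Loop checks address the first kind of repetition. Bol, Apt and Klop (1991) classify them by soundness, completeness and strength. Their *equality* checks stop a derivation when an earlier goal comes back, and their stronger *subsumption* checks stop it when an earlier goal comes back as part of a larger one. Bol (1990) studies how many comparisons such checks have to make.

The second kind of repetition is addressed by *goal reduction*, which Ferrucci, Pacini and Sessa (1995) derived from the condensing technique of Joyner (1976). Their Reduced SLD resolution (RSLD) deletes redundant atoms after each step. Since this keeps resolvents short, the equality check $EVR_L$ becomes complete for further classes of programs.

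The two techniques can also interfere. Ferrucci, Pacini and Sessa (2001), cited below as FPS, show that reduction may destroy termination and the completeness of $EVR_L$. They then identify a class of rules which are safe in both respects. These are the *stack-queue* rules, which put an initial part of each clause body at the front of the resolvent and the rest at the end. They include the leftmost rule of Prolog and the first-in first-out rule, and they coincide with the specialisation independent rules (FPS, Theorems 5.1 and 5.2). Under such a rule, reduction preserves termination and, for function free programs, the completeness of $EVR_L$ (FPS, Theorems 6.1 and 6.2).

The proof of the first preservation theorem shows that reduction never makes a finite tree deeper. The proof of the second is a pigeonhole argument, and no comparison of the two pruned trees is stated. One may hope to improve it to a guarantee that the pruned tree grows little, at least for a well chosen rule, or with a stronger check, or when only identical atoms are removed. We know of no earlier lower bound for this question.

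We show that the growth can be doubly exponential even when these three concessions are made together: for every stack-queue rule, for every equality or subsumption check, and on propositional programs. The reason is that a reduced resolvent is a sublist of an SLD resolvent, and the choice of the sublist can record information about the past. While the SLD derivation goes round a short loop, the reduced derivation can pass through exponentially many sublists, in doubly exponentially many ways.

Section 2 fixes the notation. In Section 3 we refine the duplication theorem of FPS and obtain an upper bound for propositional programs. In Section 4 the sublists are made to act as a counter under the stack rule, and in Section 5 as a shift register under the queue rule. In Section 6 Ramsey's theorem carries one of the two constructions over to any given stack-queue rule, which yields the main results (Theorems 6.1 and 6.2). Section 7 considers how far other loop checks can help.

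## 2 Goal reduction and pruned trees

The language is assumed to have infinitely many propositional atoms. Except in Section 7.2, all programs and goals are propositional. Goals are lists, and a vertical bar denotes concatenation. We write $\varnothing$ for the empty goal, $\#G$ for the length of $G$, and $at(G)$ for its set of atoms. FPS describe the order of atoms by priority values. We omit these, with the understanding that the atoms of a clause body have priorities $1,2,\dots$

**Definition 2.1 (stack-queue rule; FPS, Definition 5.1).** A *stack-queue rule* $SQ$ assigns to each clause $c=(h\leftarrow B)$ a decomposition $B=B_s|B_q$. The derivation step by $c$ via $SQ$ is

$$h|K\ \longrightarrow\ B_s|K|B_q .$$

The atoms of $B_s$ are *stacked* and those of $B_q$ are *queued*. The *stack rule* stacks all atoms, and the *queue rule* queues all atoms.

No regularity is assumed in the way the decomposition depends on the clause.

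Let $red(G)$ be obtained from $G$ by keeping only the first occurrence of each atom. On propositional goals this is the priority reduction of FPS (Definition 6.1), performed exhaustively.

**Definition 2.2 (reduced derivation).** A *reduced derivation* of $G$ via $SQ$ is a sequence $N_0,N_1,\dots$ in which $N_0=red(G)$ and each $N_{i+1}$ is obtained from $N_i$ by a step via $SQ$ followed by $red$.

The *template* of a derivation is its sequence of clauses, and $\varepsilon$ is the empty template. Given a program, a goal and a rule, the *SLD tree* has as nodes the templates of the finite SLD derivations. Each node is labelled by the last goal of its derivation. The *reduced tree* is defined in the same way from reduced derivations. A tree is *pruned* by a loop check by deleting the proper descendants of every node at which the check fires.

Substitutions play no role in propositional derivations. So $EVR_L$ fires when the last goal equals an earlier one as a list. The other equality and subsumption checks of Bol, Apt and Klop (1991) test whether an earlier goal is equal to the last one, or contained in it, as a list or as a multiset. Each of them fires whenever $EVR_L$ does. None of them fires on derivations of the following kind.

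**Definition 2.3 (inclusion free derivation).** A derivation $N_0,\dots,N_r$ is *inclusion free* if $at(N_i)\not\subseteq at(N_j)$ whenever $i<j$.

Thus every inclusion free reduced derivation is a node of the pruned reduced tree, whichever equality or subsumption check is used.

**Example 2.1.** Take the stack rule and the clauses $g\leftarrow a|u$, $\ u\leftarrow g$, $\ a\leftarrow$. The SLD derivation

$$g|a,\quad a|u|a,\quad u|a,\quad g|a$$

is pruned after three steps. The first three steps of the reduced derivation give

$$g|a,\quad a|u,\quad u,\quad g,$$

which is inclusion free. The absence of $a$ records that the loop has been executed. □

## 3 An upper bound for reduced trees

Lemma 6.1 of FPS associates with each reduced derivation an SLD derivation which is no shorter and has no shorter last goal. We need the association to be injective and to relate the goals themselves. Both facts come from the argument which FPS give for ground derivations, with some additional bookkeeping.

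**Definition 3.1 (embedding).** An *embedding* of one tree in another is a map $\varphi$ on nodes such that:

i) $\varphi(\varepsilon)=\varepsilon$;

ii) if $X|c$ is a node, then $\varphi(X)|c$ is a prefix of $\varphi(X|c)$;

iii) the goal at $X$ is a sublist of the goal at $\varphi(X)$ and, unless it is empty, has the same first atom;

iv) every clause of $\varphi(X)$ occurs in $X$.

By ii), an embedding preserves proper prefixes, and it sends templates which diverge to templates which diverge. So it is injective. A composition of embeddings is an embedding.

**Lemma 3.1 (duplication).** For any stack-queue rule, the SLD tree of $A|B|C|D$ embeds in the SLD tree of $A|B|C|B|D$.

*Proof.* If $B$ is empty, take the identity. Otherwise we define $\varphi(X)$ by induction on the length of $X$, for all $A,B,C,D$ together. Call an occurrence of an atom *early* if it belongs to $A|B|C$ or is stacked when an early occurrence is rewritten. Early occurrences always form a prefix of the goal.

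*Case 1: some early occurrence is left after $X$.* The goal at $X$ is $U|D|V$, where $U\neq\varnothing$ consists of the early occurrences and $V$ of the queued ones. Put $\varphi(X)=X$. In the second tree this template leads to $U|B|D|V$.

*Case 2: no early occurrence is left.* Write $X=X_1|X_2$, where $X_1$ is the shortest prefix with this property. Then $X_1\ne\varepsilon$. It leads to $D|A'|B'|C'$, where $A',B',C'$ are the lists queued while $A,B,C$, with their stacked descendants, are consumed. Let $H$ be the segment of $X_1$ which consumes $B$. In the second tree,

$$A|B|C|B|D\ \xrightarrow{X_1}\ B|D|A'|B'|C'\ \xrightarrow{H}\ (D|A')|B'|C'|B' .$$

Put $\varphi(X)=X_1|H|\varphi'(X_2)$, where $\varphi'$ is the map for the four lists $D|A'$, $B'$, $C'$, $\varnothing$.

Conditions i), iii) and iv) are immediate in Case 1 and follow by induction in Case 2. For ii), if $X$ is in Case 1, then $X|c$ is in Case 1 or is itself the prefix $X_1$ of Case 2. In both situations $\varphi(X|c)$ begins with $X|c$. If $X$ is in Case 2, then ii) follows from ii) for $\varphi'$. □

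**Lemma 3.2 (embedding of the reduced tree).** For any stack-queue rule, the reduced tree of $G$ embeds in the SLD tree of $G$.

*Proof.* The goal $G$ is obtained from $red(G)$ by inserting atoms one at a time, each after an occurrence of the same atom. By Lemma 3.1 and composition, there is an embedding $\varphi_G$ of the SLD tree of $red(G)$ in that of $G$. Define, for all goals $G$,

$$\Phi_G(\varepsilon)=\varepsilon,\qquad \Phi_G(c|X)=\varphi_G\big(c\,|\,\Phi_F(X)\big),$$

where $F$ is the resolvent of $red(G)$ by $c$. Condition iii) holds at the root by the definition of $red$. The goal at $c|X$ in the reduced tree of $G$ is the goal at $X$ in the reduced tree of $F$. Hence, by induction on the length of the template, each condition for $\Phi_G$ follows from the same condition for $\Phi_F$ and $\varphi_G$. □

**Theorem 3.1 (upper bound).** Let a propositional program, a goal and a stack-queue rule be given.

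a) If the SLD tree is finite, the reduced tree has no more nodes than the SLD tree.

b) Suppose that the SLD tree pruned by $EVR_L$ has $s$ nodes, and that its goals have at most $l$ atoms. Then the reduced tree pruned by $EVR_L$ has depth at most $s2^l$ and at most $s^{s2^l}$ nodes.

*Proof.* Part a) holds because embeddings are injective.

For b), a shortest SLD derivation leading to a given goal contains no repetition. So every goal of the SLD tree labels a node which survives pruning together with its children. Hence there are at most $s$ such goals, each has at most $l$ atoms, and at most $s-1$ clauses apply to each.

By Lemma 3.2, the reduced tree contains at most $d=s2^l$ different goals, and its nodes have at most $s-1$ children. After pruning, the proper ancestors of a node have different goals. The depth is therefore at most $d$, and the number of nodes is at most $\sum_{i=0}^{d}(s-1)^i\le s^d$. □

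## 4 Growth under the stack rule

We now nest the loop of Example 2.1. Level $i$ places two atoms $a_i,b_i$ on the stack. Each turn of its loop calls level $i-1$ and then calls one of these two atoms. In an SLD derivation a turn restores the goal. In a reduced derivation it removes the called atom from the stack, so that two turns can be made without any inclusion.

**Definition 4.1 (counter program).** The program $P_n$ consists of $p_0\leftarrow$ and, for $1\le i\le n$, the clauses

$$
\begin{array}{lll}
p_i\leftarrow q_i|b_i \qquad & r_i\leftarrow a_i|u_i \qquad & g_i\leftarrow\\
q_i\leftarrow g_i|a_i & r_i\leftarrow b_i|v_i & a_i\leftarrow\\
g_i\leftarrow p_{i-1}|r_i \qquad & u_i\leftarrow g_i & b_i\leftarrow\\
 & v_i\leftarrow g_i &
\end{array}
$$

Its goal is $p_n|f$, where $f$ has no clause. In particular, the goal has no refutation.

**Lemma 4.1.** The SLD tree of $p_n|f$ in $P_n$ via the stack rule, pruned by $EVR_L$, has $12n+2$ nodes.

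*Proof.* Put $K_n=f$ and $K_{i-1}=r_i|a_i|b_i|K_i$. The tree has a main branch which, for $i=n,\dots,1$, passes through

$$p_i|K_i,\qquad q_i|b_i|K_i,\qquad g_i|a_i|b_i|K_i, \tag{1}$$

and then reaches $p_0|K_0$ and $K_0$. At the last goal of (1), the fact for $g_i$ opens the side branch

$$a_i|b_i|K_i,\qquad b_i|K_i,\qquad K_i .$$

The goal $K_n$ fails. For $1\le i\le n$, two clauses apply to $K_{i-1}$. Each leads, in three steps without further choices, to the last goal of (1). That goal is an ancestor, so the check fires. There are thus $3+3+6$ nodes for each $i$, besides $p_0|K_0$ and $K_0$. □

**Lemma 4.2.** The goal $p_n|f$ has at least $2^{2^n-1}$ inclusion free reduced derivations in $P_n$ via the stack rule, each of length at least $2^n$.

*Proof.* We show that $p_i$ has at least $2^{2^i-1}$ inclusion free reduced refutations, of length at least $2^i$, whose atoms have indices at most $i$. Appending $f$ to all goals then gives the lemma. For $i=0$, take the refutation $p_0,\varnothing$.

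Let $E$ and $E'$ be two such refutations of $p_{i-1}$, possibly equal. Write $E|K$ for the sequence of goals of $E$, each followed by $K$. This sequence begins with $p_{i-1}|K$ and ends with $K$. Omitting the index $i$, the following three lines form a reduced refutation of $p_i$:

$$
\begin{array}{l}
p,\quad q|b,\quad g|a|b,\quad E|r|a|b,\quad a|u|b,\\
u|b,\quad g|b,\quad E'|r|b,\quad b|v,\\
v,\quad g,\quad \varnothing .
\end{array}
$$

Here $a|u|b=red(a|u|a|b)$ and $b|v=red(b|v|b)$. The appended atoms do not occur in $E$ or $E'$, so they do not affect the reductions there.

This refutation is inclusion free. The atoms $p$ and $q$ never reappear. The other goals of the first line contain $a$, which is absent from the later lines. The goals of the second line contain $b$, which is absent from the third. Within a line, each remaining nonempty item contains one of $g,r,u,v$ which occurs in no other item of that line. Inside $E|r|a|b$ and $E'|r|b$, the inductive hypothesis applies.

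A second refutation is obtained by using $r\leftarrow b|v$ in the first turn and $r\leftarrow a|u$ in the second. The same argument applies to it, with the roles of $a,u$ and $b,v$ exchanged. We obtain $2\cdot(2^{2^{i-1}-1})^2=2^{2^i-1}$ different refutations, each of length at least $2\cdot 2^{i-1}$. □

## 5 Growth under the queue rule

Under the queue rule no atom can wait at the bottom of a stack, so information has to be kept in motion. We use a chain $m_1,\dots,m_M$ in which each atom calls the next. In SLD derivations the chain is full at the end of every pass through the queue. In reduced derivations only some of its atoms are present, and their spacing records the last $n$ choices.

### 5.1 The program and its SLD tree

**Definition 5.1 (shift register program).** Let $M=12n+12$. Consider the two words $w_0=(de)^6$ and $w_1=(dee)^4$ over the atoms $d,e$, and let $w_\beta(j)$ be the $j$-th letter of $w_\beta$. The *control atoms* are $g$ and the atoms $g_{\beta,j}$, for $\beta\in\{0,1\}$ and $1\le j\le 11$. We put $g_{\beta,0}=g_{\beta,12}=g$. The program $Q_n$ has the clauses

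$$
\begin{array}{ll}
g_{\beta,j-1}\leftarrow g_{\beta,j}\,|\,w_\beta(j) & (\beta\in\{0,1\},\ 1\le j\le 12)\\
d\leftarrow m_1,\qquad e\leftarrow m_1 & \\
m_i\leftarrow m_{i+1},\qquad m_M\leftarrow & (1\le i<M)\\
m'_i\leftarrow m_{i+1},\qquad m'_M\leftarrow \qquad & (2\le i<M,\ i\text{ even}).
\end{array}
$$

Its goal is $Z_0=g|e|m_1|m'_2|m_3|m'_4|\cdots|m_{M-1}|m'_M$.

We divide a derivation of $Z_0$, reduced or not, into *rounds*. Round $t$ rewrites the occurrences which form $Z_{t-1}$, and its last goal is called $Z_t$. The *goals of round $t$* are those produced by its steps. They all contain exactly one control atom, which is the same throughout the round and determines $t$ modulo 12. In particular, $Z_0$ has no refutation.

*Block* $k$ consists of rounds $12k-11,\dots,12k$. The only atom with two clauses is $g$, which is rewritten at the first step of each block. We denote the choice made in block $k$ by $\beta_k\in\{0,1\}$.

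**Lemma 5.1.** The SLD tree of $Z_0$ in $Q_n$ via the queue rule, pruned by $EVR_L$, has at most $72(M+2)+1$ nodes.

*Proof.* Each round has $M+2$ steps. The $j$-th round of a block with choice $\beta$ ends with

$$g_{\beta,j}\,|\,w_\beta(j)\,|\,m_1|m_2|\cdots|m_M . \tag{2}$$

Both words end with $e$, so every block ends with $g|e|m_1|\cdots|m_M$. Hence no branch survives beyond its second block. Below the root there are at most $2+4$ blocks, each of $12(M+2)$ steps. □

### 5.2 Reduced derivations

Fix a reduced derivation of $Z_0$ made of complete blocks, and put $\beta_k=0$ for $k\le 0$. For $t=12(k-1)+j$ with $1\le j\le 12$, let $x_t=w_{\beta_k}(j)$. Let

$$D=\{t : x_t=d\}.$$

The elements of $D$ in block $k$ are the numbers $12k-11+r$, where the *offset* $r$ ranges over $0,2,4,6,8,10$ if $\beta_k=0$, and over $0,3,6,9$ if $\beta_k=1$. Consecutive elements of $D$ differ by 2 or 3.

**Lemma 5.2 (contents of the chain).** For every round $t\ge 1$:

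i) once an atom of $Z_{t-1}$ has been rewritten, it is absent for the rest of round $t$;

ii) for $1\le i\le M$, the atom $m_i$ occurs in $Z_t$ if and only if $t-i\in D$.

*Proof.* Give level $-1$ to control atoms, level $0$ to $d$ and $e$, and level $i$ to $m_i$ and $m'_i$. Levels increase strictly along $Z_0$. Suppose that they do along $Z_{t-1}$. The first step of round $t$ appends a different control atom and $x_t$. Each later step appends at most one atom, one level above the rewritten one. So atoms are appended in strictly increasing order of level. Moreover, an appended atom which belongs to $Z_{t-1}$ finds its old occurrence still waiting. Therefore

$$\text{an atom appended in round } t \text{ is kept}\iff\text{it does not occur in } Z_{t-1}. \tag{3}$$

This proves i), and shows that levels increase strictly along $Z_t$.

By (3), $Z_1=g_{\beta_1,1}|d|m_2|m_4|\cdots|m_M$. This is ii) for $t=1$, since the elements of $D$ below 1 are the negative odd numbers. Also by (3), and since no letter occurs three times in succession, $Z_t$ contains $x_t$ unless $x_{t-1}=x_t$. In that case it contains neither $d$ nor $e$.

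Consider $m_1$. Let $\tau\ge1$ be an element of $D$ such that $m_1$ is absent from $Z_\tau$, as is the case for $\tau=1$. Since $Z_\tau$ contains $d$, the atom $m_1$ occurs in $Z_{\tau+1}$. By (3) it is absent from $Z_{\tau+2}$. If the next element of $D$ is $\tau+3$, then $Z_{\tau+2}$ contains neither $d$ nor $e$, so $m_1$ is absent from $Z_{\tau+3}$ too. In both cases the argument can be repeated at the next element of $D$. This proves ii) for $i=1$.

For the other atoms we use induction on $t$. Let $t\ge2$. As $D$ contains no two consecutive integers, $Z_{t-1}$ does not contain both $m_i$ and $m_{i+1}$. By (3), $m_{i+1}$ then occurs in $Z_t$ exactly when $m_i$ occurs in $Z_{t-1}$, that is, when $t-1-i\in D$. □

**Example 5.1.** The table shows which of $d,e,m_1$ occur at the end of the first six rounds.

| | $Z_1$ | $Z_2$ | $Z_3$ | $Z_4$ | $Z_5$ | $Z_6$ |
|---|---|---|---|---|---|---|
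| $\beta_1=0$ | $d$ | $e,m_1$ | $d$ | $e,m_1$ | $d$ | $e,m_1$ |
| $\beta_1=1$ | $d$ | $e,m_1$ | none | $d$ | $e,m_1$ | none |

An atom enters the chain at every second round in one case and at every third round in the other. Without reduction, one enters at every round in both cases. □

A loop check also inspects goals in the middle of a round, when only part of the chain has moved. The next lemma shows that the two spacings can still be distinguished there.

**Lemma 5.3.** If no word of $n$ bits occurs twice as a factor of $0^n\beta_1\cdots\beta_K$, then the reduced derivation with blocks $\beta_1,\dots,\beta_K$ is inclusion free.

*Proof.* Suppose that $N$ precedes $N'$ and $at(N)\subseteq at(N')$. By Lemma 5.2 i), $N'$ comes after the end of the round in which the first atom of $N$ is rewritten. All goals before $Z_1$ contain $m'_M$, which never reappears. So $N$ is $Z_1$ or a later goal, and $N,N'$ are goals of rounds $t<t'$. Since they have the same control atom,

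$$t=12(k-1)+j,\qquad t'=12(k'-1)+j,\qquad k<k',\quad 1\le j\le 12 .$$

We prove that $\beta_{k-\lambda}=\beta_{k'-\lambda}$ for $1\le\lambda\le n$, which contradicts the hypothesis.

By Lemma 5.2 ii), each atom $m_i$ of $N$ corresponds to an element $\tau\in D$. We call it the *token* of $\tau$. Its index is $t-\tau-1$ while it waits in round $t$, and $t-\tau$ after it has moved. The token is present whenever $2\le t-\tau\le M$, and tokens move in order of decreasing $\tau$. If $N=Z_1$, we regard all tokens as moved.

Fix $\lambda$, put $o=12\lambda+j-1$, and let

$$Y(N)=\{y : 0\le y\le 11,\ m_{o-y}\text{ occurs in }N\}.$$

Define $Y(N')$ with the same $o$. Then $Y(N)\subseteq Y(N')$.

If $\tau\in D$ has offset $r$ in block $k-\lambda$, then $t-\tau=o-r$, which lies between 2 and $M$. Its token contributes $r+1$ to $Y(N)$ if it is waiting, and $r$ if it has moved. Tokens of other blocks would give values below 0 or above 11, so they contribute nothing. Thus $Y(N)$ is obtained from the increasing list of offsets of block $k-\lambda$ by adding 1 to an initial segment. There are two possibilities.

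- If $\beta_{k-\lambda}=0$, the set has six elements. Read in increasing order, they change parity at most once.
- If $\beta_{k-\lambda}=1$, the set has four elements. At least two of the three successive differences are 3, so they change parity at least twice.

The same description holds for $Y(N')$ and $\beta_{k'-\lambda}$. A set of the first kind is too large to be contained in one of the second. A set of the second kind has too many changes of parity to be contained in one of the first. Hence the two bits are equal. □

**Lemma 5.4.** For $n\ge1$, the goal $Z_0$ has at least $2^{2^{n-1}-n}$ inclusion free reduced derivations in $Q_n$ via the queue rule, each of length at least $2^n$.

*Proof.* Up to rotation, there are $2^{2^{n-1}-n}$ cyclic binary sequences of length $2^n$ in which every word of $n$ bits occurs exactly once (Flye Sainte-Marie, 1894; de Bruijn, 1946). From each of them, read $2^n+n-1$ bits, starting at the occurrence of $0^n$. The resulting words $0^n\beta_1\cdots\beta_{2^n-1}$ are different and satisfy the hypothesis of Lemma 5.3. Each derivation has $12(2^n-1)\ge 2^n$ rounds. □

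## 6 Growth under every stack-queue rule

An arbitrary stack-queue rule may split the clauses of $P_n$ and $Q_n$ in ways which spoil both constructions. We show that, after atoms are renamed and a few auxiliary clauses are added, every rule can be made to behave as a stack or as a queue.

### 6.1 Imitating the stack rule or the queue rule

**Definition 6.1 (ordered program).** A program is *ordered* if its bodies have at most two atoms, no head occurs in its own body, and its atoms have a linear order such that $a<b$ for every body $a|b$.

The program $P_n$ is ordered: put all atoms $p_i,q_i,g_i$ first, then all $a_i,b_i$, and then the others. For $Q_n$ it suffices to put the control atoms first.

**Definition 6.2 (imitation).** Let $S$ be the stack rule or the queue rule. An *$S$-imitation of $P$ via $SQ$* replaces each clause $c=(h\leftarrow B)$ of $P$ by a group of clauses with bodies of at most two atoms, such that the following conditions hold.

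i) The group has one clause for $h$, and one for each of at most five *auxiliary* atoms. Each auxiliary atom is new, belongs to one group only, and occurs exactly once in its bodies.

ii) For every $K$, the group gives an SLD derivation of $h|K$ via $SQ$, called the *run* of $c$. It has at most five steps, and each step after the first rewrites a stacked auxiliary atom.

iii) If $S$ is the stack rule, the run ends with $B|K$. If $S$ is the queue rule, it ends with $K|B'$, where $B'$ is $B$ with at most two queued auxiliary atoms inserted. The clauses for these inserted atoms are facts.

An auxiliary atom whose clause is a fact will be called a *pad*. The atoms which are not auxiliary are *original*.

**Lemma 6.1 (stack or queue).** For every stack-queue rule $SQ$ there is a rule $S$, either the stack rule or the queue rule, such that every ordered program has an $S$-imitation via $SQ$, after a one-to-one renaming of its atoms.

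*Proof.* Arrange infinitely many atoms in a sequence. Three different atoms form six clauses $h\leftarrow a|b$, and $SQ$ stacks 0, 1 or 2 atoms of each. Colour each set of three atoms by these six numbers, indexed by the relative order of $h,a,b$.

By the theorem of Ramsey (1930), a finite colouring of the three-element subsets of an infinite set is constant on the three-element subsets of some infinite subset $\Lambda$. So, for different atoms $h,a,b$ of $\Lambda$, the number of stacked atoms of $h\leftarrow a|b$ depends only on their relative order. Let $\sigma_\uparrow$ be this number for $h<a<b$, and $\sigma_\downarrow$ the number for $h>a>b$. Reversing the order of $\Lambda$ if necessary, we may assume that $\sigma_\uparrow\le\sigma_\downarrow$.

Place the atoms of the given program on the rational line, in their order. Auxiliary atoms will be placed at further distinct points. At the end, all these finitely many atoms are renamed into $\Lambda$ by an order preserving map. The splitting of each clause below is therefore known from the positions of its atoms.

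Facts are kept. A clause $h\leftarrow b$ is first changed into $h\leftarrow a|b$, with a new pad $a<b$. It remains to treat a clause $h\leftarrow a|b$ with three different atoms and $a<b$.

*First case: $\sigma_\uparrow=\sigma_\downarrow=2$.* Let $S$ be the stack rule. Choose $x<a$ and a pad $z$ strictly between $h$ and $x$, and use

$$h\leftarrow z|x,\qquad x\leftarrow a|b .$$

The atoms of each clause are in monotone order, so both bodies are stacked. The run passes through $z|x|K$, $\ x|K$ and $a|b|K$. It takes one more step if $a$ is a pad.

*Second case: $\sigma_\uparrow\le1$.* Let $S$ be the queue rule. If both body atoms of $h\leftarrow a|b$ are queued, keep the clause. Otherwise its first body atom is stacked. Choose $x$ just below $a$ and a pad $z$ just beside $b$, so that $h,x,z$ are in the same relative order as $h,a,b$. Then the clause

$$h\leftarrow x|z$$

stacks $x$. If $\sigma_\uparrow=0$, add $x\leftarrow a|b$, which queues $a$ and $b$. If $\sigma_\uparrow=1$, choose $y$ and a pad $z'$ with $x<y<z'<a$, and add

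$$x\leftarrow y|a,\qquad y\leftarrow z'|b .$$

These clauses stack $y$ and $z'$, and queue $a$ and then $b$. In either case the run rewrites at most $h,x,y,z',z$. It ends with $K|a|b$ if $z$ is stacked, and with $K|z|a|b$ if $z$ is queued. □

**Lemma 6.2 (preservation of inclusion freeness).** Let $P'$ be an $S$-imitation of $P$ via $SQ$, and let $G$ consist of original atoms. The inclusion free reduced derivations of $G$ in $P$ via $S$ can be mapped injectively to inclusion free reduced derivations of $G$ in $P'$ via $SQ$ which are no shorter.

*Proof.* Let $N_0,\dots,N_r$ be such a derivation in $P$, with clauses $c_1,\dots,c_r$. In $P'$, let stage 0 consist of $N_0$. Stage $i$ consists of the goals produced by performing the run of $c_i$ and then removing the pads at the front, with a reduction after every step. A goal is *interior* if it is produced by a step of a run other than the last.

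A stacked auxiliary atom occurs only in interior goals of runs of its own clause, and it is introduced once in each such run. So it is never duplicated. Also, $red(U|red(V)|W)=red(U|V|W)$ for all lists. It follows by induction from Definition 6.2 iii) that the stages are well defined and have these properties:

- in a goal of stage $i$ which is not interior, the original atoms form the list $N_i$;
- in an interior goal of stage $i$, the original atoms all belong to $N_i$, and they include all atoms of $N_{i-1}$ except the first.

Suppose that a goal $W$ of stage $i$ precedes a goal $W'$ of stage $j$, with $at(W)\subseteq at(W')$. If $i=j$, the first atom of $W$ is auxiliary. It is rewritten and does not return in that stage, a contradiction. So $i<j$.

If $W$ is not interior, then $at(N_i)\subseteq at(N_j)$. If $W$ is interior, its first atom occurs in $W'$, which forces $c_j=c_i$. An atom of $N_i$ belongs either to the body of $c_i$ or to $N_{i-1}$ without its first atom. In the first case it occurs in $N_j$ because $c_j=c_i$. In the second case it occurs in $W$, hence in $W'$, and hence in $N_j$. So again $at(N_i)\subseteq at(N_j)$, contrary to the hypothesis.

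The new derivation is thus inclusion free. It has at least $r$ steps, and its template determines $c_1,\dots,c_r$. □

### 6.2 The order of the growth

We can now state the lower bound. Its constants do not depend on the rule.

**Theorem 6.1 (doubly exponential growth).** For every stack-queue rule $SQ$ and every $n\ge1$, there are a propositional program of $O(n)$ clauses, with bodies of at most two atoms, and a goal of $O(n)$ atoms, such that, via $SQ$:

i) the SLD tree pruned by $EVR_L$ has $O(n)$ nodes;

ii) the reduced tree, pruned by any equality or subsumption check, has depth at least $2^n$ and at least $2^{2^{n-1}-n}$ nodes;

iii) the goal has no refutation.

*Proof.* Let $S$ be given by Lemma 6.1. Take an $S$-imitation of $P_n$ if $S$ is the stack rule, and of $Q_n$ if it is the queue rule. Take the corresponding goal, renamed in the same way, with $f$ a fresh atom.

Part ii) follows from Lemmata 4.2, 5.4 and 6.2. Part iii) holds because an imitation does not change which original atoms are consequences of the program.

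For i), suppose first that $S$ is the stack rule. Every SLD derivation is a sequence of runs, the last possibly unfinished. The goals between runs form an SLD derivation in $P_n$ via the stack rule, and a repetition among them is detected by $EVR_L$. By Lemma 4.1, the pruned tree has at most $5(12n+2)$ nodes.

Suppose now that $S$ is the queue rule. Let a round consume the occurrences present at its beginning, by one step for each pad and one run for each original atom. At the end of each round, the original atoms form the list (2). They are accompanied by at most $2(M+2)$ pads, all introduced during that round. So a round has at most $7(M+2)$ steps.

The last round of a block involves no choice, and the original atoms at its beginning depend only on the bit of that block. Hence the whole goal at the end of a block, including its pads, depends only on that bit. Two of any three bits are equal, so no branch survives beyond its third block. The pruned tree has at most $1+(2+4+8)\cdot12\cdot7(M+2)=O(n)$ nodes. □

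By iii), a search for a refutation has to traverse the whole pruned tree, in whatever order the clauses are tried. Moreover, the goals of an inclusion free derivation are all different. So the reduced tree contains at least $2^n$ different goals, against $O(n)$ in the SLD tree. An exponential gap therefore remains even if each goal is tested for equality with the goals met on all branches.

**Theorem 6.2 (exact order).** Let $SQ$ be a stack-queue rule and $L$ an equality or subsumption check. Consider all propositional programs with bodies of at most two atoms, and goals of at most $s$ atoms, whose SLD tree via $SQ$, pruned by $EVR_L$, has at most $s$ nodes. Let $F(s)$ be the largest number of nodes of their reduced trees via $SQ$, pruned by $L$. There are absolute constants $\gamma>0$ and $s_0$ such that

$$2^{2^{\gamma s}}\ \le\ F(s)\ \le\ 2^{2^{3s}}\qquad\text{for all } s\ge s_0 .$$

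*Proof.* Let $C$ be an absolute constant such that $Cn$ bounds both the goal length and the size of the pruned SLD tree in Theorem 6.1. Take $n=\lfloor s/C\rfloor$. Since $2^{n-1}-n\ge2^{n-2}$ for $n\ge4$, the lower bound holds with $\gamma=1/(2C)$ for large $s$.

A step lengthens a goal by at most one atom, so Theorem 3.1 b) applies with $l=2s$. As $L$ fires whenever $EVR_L$ does,

$$\log_2F(s)\le s\,2^{2s}\log_2 s\le 2^{3s}.\qquad\square$$

## 7 Other loop checks

A loop check is *simple* if its decision depends on the derivation only, and not on the rest of the program. It is *weakly sound* if pruning leaves a refutation whenever the tree has one (Bol, Apt and Klop, 1991). Here these notions are applied to reduced trees. Theorem 6.1 does not extend to all weakly sound simple checks, as we show first. In the presence of variables, however, all of them suffer a large growth under the stack rule.

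### 7.1 Propositional programs

The following check looks at the applied clauses instead of the goals. It is a variant of the familiar test for an atom identical to one of its ancestors (see Poole and Goebel, 1985).

**Definition 7.1 (recursion check).** The *graph* of a template has an arc from $h$ to $b$ whenever one of its clauses has head $h$ and contains $b$ in its body. The *recursion check* fires when this graph has a cycle.

**Property 7.1.** For a propositional program and a stack-queue rule, the reduced tree pruned by the recursion check contains a refutation if the reduced tree does. It has no more nodes than the SLD tree pruned by $EVR_L$.

*Proof.* If there is a refutation, all atoms of the goal belong to the least model. For each atom of that model, fix a clause whose body atoms appear earlier in the bottom-up construction of the model. These clauses have an acyclic graph. The reduced derivation which uses only them cannot fail. Each step replaces an atom by atoms which appear earlier, so the derivation is finite. It is therefore a refutation, and it is not pruned.

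Next, suppose that two goals of an SLD derivation are equal. Every atom rewritten between them is also introduced between them. So each of these atoms has an incoming arc from one of them, and the graph has a cycle.

Let $X|c$ be a node which survives the recursion check, and let $\Phi$ be the embedding of Lemma 3.2. The graph of $X$ is acyclic. By Definition 3.1 iv), so is that of $\Phi(X)$. Hence the SLD derivation with template $\Phi(X)$ has no repetition, and $\Phi(X)|c$ survives $EVR_L$. The map which sends $X|c$ to $\Phi(X)|c$, and the root to the root, is injective. □

### 7.2 Function free programs

With variables, reduction can also delete an atom in favour of one of its instances. Again we suppose that it is performed exhaustively. The next proof adds a fact which makes a chosen node indispensable. This device is due to Bol, Apt and Klop (1991), who use it to rule out complete and weakly sound simple checks.

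**Property 7.2.** For every $k\ge3$ there are a function free program of three clauses and size $O(k)$, and an atomic goal, with the following behaviour under the stack rule. The SLD tree pruned by $EVR_L$ has four nodes. The reduced tree, pruned by any weakly sound simple check, has at least $k!$ nodes.

*Proof.* Let $a_1,\dots,a_k$ be different constants. Take the goal $q$ and the clauses

$$
\begin{array}{l}
q\leftarrow p(z_1,\dots,z_k)\,|\,p(a_1,\dots,a_k)\\
p(x_1,\dots,x_k)\leftarrow p(x_2,\dots,x_k,x_1)\\
p(x_1,x_2,x_3,\dots,x_k)\leftarrow p(x_2,x_1,x_3,\dots,x_k).
\end{array}
$$

In the SLD tree, the resolvent of $q$ has two children, and both are variants of it. Since $q$ is ground, $EVR_L$ fires at both.

In the reduced tree, the resolvent of $q$ becomes $p(a_1,\dots,a_k)$. The rotation and the transposition generate all permutations, so every permutation $A$ of this atom occurs as a goal. Add the fact $A\leftarrow$ to the program. The new reduced tree has a refutation, and so a refutation survives pruning. Its last step rewrites $A$, and its other steps use only the three given clauses. Since the check is simple, these other steps also survive in the tree of the given program. That pruned tree therefore contains each of the $k!$ atoms $A$. □

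In particular, the bound of Theorem 3.1 b), which depends on $s$ and $l$ alone, does not extend to programs with variables.

## 8 Conclusions

The two forms of tolerance established by FPS differ sharply when nodes are counted. For propositional programs and stack-queue rules, exhaustive reduction never enlarges a finite SLD tree. A tree which is finite only after pruning by $EVR_L$ stays finite, but it can grow from $s$ to $2^{2^{\Omega(s)}}$ nodes. For bodies of at most two atoms and goals of at most $s$ atoms this is the exact order. Neither the choice of the stack-queue rule nor the use of a subsumption check improves it.

For propositional programs the growth disappears if the check inspects the applied clauses. For function free programs under the stack rule, no weakly sound simple check removes it. We leave open whether, under the queue rule, some such check keeps the growth polynomial for all function free programs.

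## References

Bol, R. N. (1990). *Towards more efficient loop checks.* Report CS-R9026, CWI, Amsterdam.

Bol, R. N., Apt, K. R. and Klop, J. W. (1991). An analysis of loop checking mechanisms for logic programs. *Theoretical Computer Science* 86, 35–79.

de Bruijn, N. G. (1946). A combinatorial problem. *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen* 49, 758–764.

Ferrucci, F., Pacini, G. and Sessa, M. I. (1995). Redundancy elimination and loop checks for logic programs. *Information and Computation* 119, 137–153.

Ferrucci, F., Pacini, G. and Sessa, M. I. (2001). On redundancy elimination tolerant scheduling rules. *Theory and Practice of Logic Programming* 1. Statement numbers refer to arXiv:cs/0004006.

Flye Sainte-Marie, C. (1894). Solution to question 48. *L'Intermédiaire des Mathématiciens* 1, 107–110.

Joyner, W. H. (1976). Resolution strategies as decision procedures. *Journal of the ACM* 23, 398–417.

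Poole, D. and Goebel, R. (1985). On eliminating loops in Prolog. *SIGPLAN Notices* 20(8), 38–40.

Ramsey, F. P. (1930). On a problem of formal logic. *Proceedings of the London Mathematical Society* (2) 30, 264–286.
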